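# THE EXACT LIMIT OF EQUIDISTANCE ON SMOOTH PARETO SURFACES WITH THREE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how evenly a Pareto surface in $\mathbb R^3$ can be represented as the mesh size tends to zero. Distances are Euclidean, the ordering cone is arbitrary, and the set to be represented is a compact piece of a $C^1$ surface, with positive area and a boundary of area zero. For coverage error $\alpha$ we construct representations on the surface with asymptotically minimal cardinality in which any two points are at least $(2\sin(2\pi/7)-o(1))\alpha$ apart. Where the Pascoletti–Serafini problem has a $C^1$ minimal value function and an active cone constraint, an adaptive parameter control comes arbitrarily close to these values. It solves one scalar problem per point, plus a fixed number. The constant is optimal on every smooth piece whose interior is not flat: any larger constant costs a fixed percentage of additional points. For one polynomial problem no larger constant can be reached at all. We also raise the asymptotic lower bound for the mesh ratio of best packings on the sphere from $0.6180\ldots$ to $0.6395\ldots$.

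**Key words.** multicriteria optimization, scalarization, coverage error, uniformity, mesh ratio, lattice defects

**AMS subject classifications.** 90C29, 90C31, 52C15, 65D18

## 1. Introduction.

A finite representation of an efficient set is commonly judged by the three criteria of Sayin [19]. It should leave no large holes (coverage error), contain no close pairs (uniformity), and have few points (cardinality). Eichfelder [7] pursues all three by generating nearly equidistant points. She controls the parameters of the Pascoletti–Serafini scalarization [16] with the help of Lagrange multipliers. For two objectives her method follows the whole efficient curve. For three or more it gives only local refinements around selected points. This leaves open how nearly equidistant a representation of a Pareto surface can be, and whether a parameter control can reach the limit.

We answer both questions asymptotically for three objectives, Euclidean distances, and surfaces without kinks. On a plane, the hexagonal lattice with coverage error $\alpha$ has uniformity $\sqrt3\,\alpha$ and asymptotically minimal cardinality. We show that any curvature, however slight, lowers the best constant compatible with minimal cardinality from $\sqrt3$ to exactly

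$$\lambda^*:=2\sin(2\pi/7)=1.5636\ldots .$$

This number depends neither on the surface nor on the ordering cone. First-order sensitivity information suffices to approach it.

Other scalarization methods aim at an even spread [6], at a bound on the coverage [5], or at a prescribed distribution [10]. The standard general guarantee linking uniformity and coverage is the constant $1$. It is given by farthest point insertion, which is optimal for nested designs in Euclidean domains [17], and by Delaunay refinement [3]. We know of no earlier guarantee above $1$ for general surfaces.

The closest results come from geometry. Gruber [8] showed that optimal configurations on surfaces are hexagonal around most of their points. This does not control the uniformity, which is decided at the exceptional points. Colin de Verdière and Marin [4] constructed almost equilateral triangulations of closed surfaces. The angle $2\pi/7$ appears in their bounds, but their triangles vary in size. Bondarenko, Hardin, and Saff [1, Theorem 5] proved that for best packings on the sphere the quotient of coverage error and uniformity is asymptotically at least $1/(2\cos(\pi/5))$; see also [9]. We improve this to $1/\lambda^*$, which is sharp among asymptotically best packings.

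Two ideas are borrowed. Pairs of vertices of degrees five and seven are known to absorb curvature in crystals [2], and dislocations have been used to approximate Riemannian surfaces [12]. The compactness argument in Lemma 5.3 is that of Reshetnyak's rigidity theorem [18], as used in non-Euclidean elasticity [13]. The main work here is to meet the exact distance bounds at every point, including the defects.

Section 2 gives the setting. In section 3 we construct a tile containing one defect, and in section 4 we use it for the parameter control. Section 5 proves optimality and contains the main result, Theorem 5.4. Section 6 treats two test problems, and section 7 lists what remains open.

## 2. Basic notations and concepts.

Let $\Omega\subset\mathbb R^n$ be compact, $f:\Omega\to\mathbb R^3$ continuous, and $K\subset\mathbb R^3$ a closed pointed convex cone. A point $y\in f(\Omega)$ is *efficient* if $(y-K)\cap f(\Omega)=\{y\}$. The set $E$ to be represented is the efficient set or a part of it. Our geometric results use only the following.

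*Assumption 1.* Let $\Sigma\subset\mathbb R^3$ be an embedded $C^1$ surface without boundary. Let $E\subset\Sigma$ be compact, with area $|E|>0$ and with relative boundary of area zero.

For a finite set $X\subset\Sigma$, the *coverage error* and the *uniformity* are

$$\operatorname{cov}(X)=\max_{y\in E}\min_{x\in X}\|y-x\|,\qquad \operatorname{unif}(X)=\min_{x\ne x'\in X}\|x-x'\|.$$

Kershner's theorem [11] states that coverings of the plane by equal discs have density at least $2\pi/\sqrt{27}$. Applied to nearly flat pieces of $E$, it shows that $\operatorname{cov}(X)\le\alpha$ requires at least $(1-o(1))N_0(\alpha)$ points as $\alpha\to0$, where

$$N_0(\alpha):=\frac{2|E|}{3\sqrt3\,\alpha^2}.$$

**Definition 2.1.** *A family $(X_\alpha)$ is* economical *if $\operatorname{cov}(X_\alpha)\le\alpha$ and $\#X_\alpha\le(1+o(1))N_0(\alpha)$ as $\alpha\to0$.*

**Definition 2.2.** *An open subset of $\Sigma$ is* flat *if a homeomorphism that preserves lengths of curves maps it onto an open subset of the plane. The set $E$ is* curved *if it contains a nonempty open subset of $\Sigma$ that has no nonempty flat open subset.*

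For smooth $\Sigma$, the set $E$ is curved exactly when the Gauss curvature does not vanish identically on its interior.

For the algorithm we fix a plane $H\subset\mathbb R^3$ and a direction $r\in K$ transversal to it. For $a\in H$ the Pascoletti–Serafini problem is

$$(\mathrm{SP}(a,r))\qquad \min\ t\quad\text{subject to}\quad a+tr-f(x)\in K,\ \ x\in\Omega,\ \ t\in\mathbb R .$$

Let $\tau(a)$ be its minimal value and set $p(a):=a+\tau(a)r$.

*Assumption 2.* Let $\tau$ be finite and $C^1$ on an open set $U\subset H$. For $a\in U$, let solving $(\mathrm{SP}(a,r))$ return $\nabla\tau(a)$ and a point $x\in\Omega$ with $f(x)=p(a)$. Let Assumption 1 hold with $\Sigma=p(U)$ and $E=p(A)$, where $A\subset U$ is a given compact set.

Corollary 4.5 of [7] gives conditions under which the derivative of the local minimal value function is minus the Lagrange multiplier of the constraint involving $a$. If this function agrees with $\tau$, the gradient comes at no extra cost.

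## 3. A tile with one defect.

We work in an oriented Euclidean plane and set

$$c:=1/\lambda^*=0.6395\ldots,\qquad s:=\sqrt3\,c=1.1076\ldots .$$

A triangle is described by its counterclockwise edge vectors $w=(w_1,w_2,w_3)$. It is *admissible* if its sides have length at least $1$ and it lies in a disc of radius $c$. Since $2c<\sqrt2$, such a triangle is acute. Hence its circumradius is at most $c$, its angles are at least $2\pi/7$, and its heights are at least $\sin(2\pi/7)>0.78$. A triangle is *$\eta$-admissible* if its edge vectors are within $\eta$ of those of an admissible one.

**Lemma 3.1.** *If $w$ and $w'$ are admissible and $\langle w_i,w_i'\rangle\ge1$ for $i=1,2,3$, then $(1-t)w+tw'$ is admissible for all $t\in[0,1]$.*

*Proof.* The triangle lies in the corresponding convex combination of the two discs. Its squared side lengths are at least $(1-t)^2+2t(1-t)+t^2=1$. It never degenerates, so its orientation is constant. ∎

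We call an admissible $w$ a *frame* if $\langle w_i,w_i^\circ\rangle\ge1$, $i=1,2,3$, for some equilateral triangle $w^\circ$ of side $s$. Cyclic shifts and the negative of a frame are frames. The *lattice of $w$* is the periodic triangulation by translates of $\pm w$.

The next lemma lets us correct the boundary of a triangulated polygon.

**Lemma 3.2.** *Let any two boundary points of a convex polygon be joined by a boundary arc at most $C$ times as long as their distance. Let $q_1,\dots,q_N$ be boundary points in cyclic order, including the corners, with consecutive distances at least $1/2$. Suppose that, cyclically,*

$$\|(q'_{i+1}-q'_i)-(q_{i+1}-q_i)\|\le\eta\le 1/(4C).$$

*Then there is a homeomorphism $\Psi$ of the plane with $\Psi(q_i)=q_i'$ such that $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ are $4C\eta$-Lipschitz.*

*Proof.* The map $q_i\mapsto q_i'-q_i$ is $2C\eta$-Lipschitz. Extend it by Kirszbraun's theorem and add the identity. As $2C\eta\le1/2$, the contraction principle gives the inverse and its bound. ∎

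Applying $\Psi^{\pm1}$ to the vertices of a triangulation changes edge vectors of bounded length by $O(\eta)$. To see that the result is again a triangulation, we use a standard consequence of degree theory [14]. If a piecewise affine map of a triangulated disc preserves orientation on every triangle and maps the boundary homeomorphically onto that of a convex polygon, then it is a homeomorphism onto the polygon.

**Theorem 3.3.** *For every $\eta>0$ there is an integer $M\ge1/\eta$ with the following property. For every frame $w$, the parallelogram with side vectors $Mw_1,-Mw_3,-Mw_1,Mw_3$ has a triangulation into $\eta$-admissible triangles that divides the first side into $M-1$ equal parts and each other side into $M$ equal parts.*

*Proof.* Identify the plane with $\mathbb C$ so that $w_1^\circ=si$. All constants in this proof are absolute.

*Step 1: An exact defect.* Put

$$\zeta=e^{i\pi/14},\qquad \sigma=\frac1{2\sin(\pi/7)},\qquad \beta=2\cos(2\pi/7).$$

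Triangles with sides $(\sigma,\sigma,1)$ or $(1,1,\beta)$ have an angle $2\pi/7$ opposite a shortest side of length $1$. Their circumradius is therefore $c$, and they are admissible.

Consider the convex octagon with vertices

$$z_1=\sigma\zeta^2,\quad z_2=\sigma\zeta^6,\quad z_3=\sigma\zeta^{10},\quad z_4=-\sigma+\zeta^{11},\quad z_{9-j}=\bar z_j ,$$

whose angles at $z_3$ and $z_6$ are straight. Set $z_0=z_8$ and $e_j=z_j-z_{j-1}$. The octagon consists of the regular heptagon $z_1,z_2,z_3,-\sigma,z_6,z_7,z_8$, cut into seven triangles at $0$, and the three triangles with apex $-\sigma$ over $e_4,e_5,e_6$. All ten have one of the two shapes above.

Put $d_1=\sigma\zeta^2$, $d_2=\sigma\zeta^6$, $d_3=\zeta^{11}$, and $d_{7-k}=\bar d_k$. Write $(e_j,d_k)$ for the half-strip over the edge $e_j$ in direction $d_k$, and $(d_k,d_l)$ for a sector spanned by $d_k$ and $d_l$. Starting at $z_0$, fill the exterior of the octagon counterclockwise with

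$$\begin{gathered}(d_6,d_1),\ (e_1,d_1),\ (d_1,d_2),\ (e_2,d_2),\ (e_3,d_2),\ (d_2,d_3),\ (e_4,d_3),\\ (e_5,d_3),\ (d_3,d_4),\ (e_6,d_4),\ (d_4,d_5),\ (e_7,d_5),\ (e_8,d_5),\ (d_5,d_6).\end{gathered}\tag{3.1}$$

Tile each piece by the parallelogram spanned by its two vectors, cut along the shorter diagonal. The identity $\sigma(\zeta^{k+4}-\zeta^k)=\zeta^{k+9}$ gives the edge vectors in Table 3.1, up to sign. The remaining pieces are mirror images of those in rows 2–5. Every triangle again has one of the two shapes.

**Table 3.1.** *The triangles outside the octagon.*

| pieces | edge vectors | target arguments |
|---|---|---|
| $(d_6,d_1),(e_1,d_1)$ | $d_6=\sigma\zeta^{-2},\ d_1=\sigma\zeta^2,\ e_1=d_1-d_6=\zeta^7$ | $-30^\circ,30^\circ,90^\circ$ |
| $(d_1,d_2),(e_2,d_2)$ | $d_1=\sigma\zeta^2,\ d_2=\sigma\zeta^6,\ e_2=d_2-d_1=\zeta^{11}$ | $30^\circ,90^\circ,150^\circ$ |
| $(e_3,d_2)$ | $d_2=\sigma\zeta^6,\ d_2+e_3=\sigma\zeta^{10},\ e_3=\zeta^{15}$ | $90^\circ,150^\circ,210^\circ$ |
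| $(d_2,d_3)$ | $d_2-d_3=\sigma\zeta^2,\ d_2=\sigma\zeta^6,\ d_3=\zeta^{11}$ | $30^\circ,90^\circ,150^\circ$ |
| $(e_4,d_3)$ | $d_3=\zeta^{11},\ e_4=\beta\zeta^{15},\ e_4-d_3=\zeta^{19}$ | $150^\circ,210^\circ,270^\circ$ |
| $(e_5,d_3),(d_3,d_4)$ | $d_3=\zeta^{11},\ d_4=\zeta^{17},\ e_5=d_4-d_3=\beta\zeta^{21}$ | $150^\circ,210^\circ,270^\circ$ |

*Step 2: Deforming the pieces.* We move the vectors $d_k,e_j$ so that the triangles of all pieces stay admissible. We do not require $\sum_je_j$ to remain zero.

The target vectors have length $s$. The target argument of $d_k$ is $(60k-30)^\circ$, and those of $e_1,\dots,e_8$ are

$$90^\circ,\ 150^\circ,\ 210^\circ,\ 210^\circ,\ 270^\circ,\ 330^\circ,\ 330^\circ,\ 30^\circ .$$

For these vectors every triangle is $\pm w^\circ$, with the edge directions in the last column of the table.

First move $e_4$ along $\zeta^{11}+e^{i\pi u/14}$, $19\le u\le20$, and move $e_6=-\bar e_4$ with it. The affected triangles have two unit sides enclosing an angle between $5\pi/14$ and $3\pi/7$, so they are admissible. Afterwards every edge vector is within $22^\circ$ of its target direction. The largest deviation is $21.43^\circ$, for $\sigma\zeta^{10}$.

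Next move linearly to the targets. Since $s\cos22^\circ>1$, Lemma 3.1 applies. Finally apply the linear maps $(1-u)I+uT$, $0\le u\le1$, where $Tw^\circ=w$. Lemma 3.1 applies again because $w$ is a frame.

Together these moves give paths $d_k(t),e_j(t)$, $0\le t\le1$, with an absolute Lipschitz constant. Put $b(t)=\sum_je_j(t)$, so that $b(0)=0$.

*Step 3: Spreading the deformation over many rings.* In the triangulation of Step 1, ring $k\ge0$ around the octagon has $6k+8$ edges. It starts at $z_0+kd_6$ and follows (3.1), taking one step $e_j$ in each half-strip and $k$ steps $d_{l+1}-d_l$ in each sector, with indices modulo $6$.

Define ring $k$ *at time $t$* by the same rule with the vectors $d_l(t),e_j(t)$, subtracting $b(t)/(6k+8)$ from every step so that the ring closes. Without the subtraction, two consecutive rings at the same time would bound a row of admissible triangles, cut open along the ray in direction $d_6$. The subtraction displaces vertex number $j$ by $-jb(t)/(6k+8)$. In the cut row the numbers of adjacent vertices differ by at most $7$, so edge vectors change by $O(1/k)$. Also, changing the time by $\delta$ moves the vertices of ring $k$ by $O(k\delta)$.

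Choose a large $k_0$ and place ring $k$ at time $t_k$, where

$$t_k=0\quad(k\le k_0),\qquad t_{k+1}=\min\Big\{1,\ t_k+\frac1{k_0k}\Big\}\quad(k\ge k_0).$$

All triangles are then $O(1/k_0)$-admissible. The harmonic series diverges, so $t_{n-1}=1$ for some $n>k_0$ independent of $w$. We stop at ring $n-1$.

*Step 4: The boundary.* Up to $O(1/n)$, the steps of the last ring are $w_1,-w_3,w_2,-w_1,w_3,-w_2$, repeated $n,n,n+1,n,n+1,n$ times. By Lemma 3.2 we move it to the hexagon whose side vectors are $n$ times these six vectors, with each side divided equally.

Attach a triangle similar to $\pm w$ to the third side and cut it into $(n+1)^2$ congruent triangles. Attach another to the sixth side and cut it into $n^2$. This gives a parallelogram with $2n$ edges on the side in direction $w_1$ and $2n+1$ edges on each other side. One more application of Lemma 3.2 gives the required boundary with $M=2n+1$. All errors are $O(1/k_0)$, so a large $k_0$ proves the theorem. ∎

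## 4. Parameter control and algorithm.

### 4.1. Parameter control.

Let $\Delta$ be an equilateral parameter triangle with counterclockwise side vectors $v_1,v_2,v_3$, where $v_1$ is the horizontal base. Let $g$ be a continuous Riemannian metric on $\Delta$. A *frame field* is a continuous map $a\mapsto w(a)$ with three properties: $w(a)$ is a frame for $g(a)$; the vector $w_1$ is everywhere a positive multiple of $v_1$; and $w_i$ is a positive multiple of $v_i$ on the $i$th side.

No integrability condition is imposed on $w$. The tiles make up for its absence.

**Theorem 4.1.** *Let $w$ be a frame field. For each $h>0$ let the $i$th side of $\Delta$ be subdivided with steps $h(w_i(a)+o(1))$, uniformly as $h\to0$. Then for every $\eta>0$ and all small $h$ there is a triangulation of $\Delta$ with exactly these boundary vertices such that:*

(a) *every triangle, scaled by $1/h$, is $\eta$-admissible for $g(a)$ at each of its points $a$;*

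(b) *outside a set of $g$-area $\eta$, the scaled edge vectors are within $\eta$ of $\pm w(a)$.*

*Proof.* Constants may depend on $\Delta,g,w$ only. Take $M$ from Theorem 3.3 and then $L$ much larger than $M$. Let $h$ be so small that the $o(1)$ terms are at most $1/L$ and that $g$ and $w$ vary by at most $1/L$ over distances $L^2h$.

*Rows.* Choose equally spaced horizontal levels from the base to the apex, with spacing between $Lh$ and $2Lh$. For each intermediate level, join the nearest boundary vertices on the left and right sides. This segment has length at least of order $Lh$, and hence slope $O(1/L)$. Divide it into parts of equal mass for the measure $\|da\|/\|w_1(a)\|$, taking as their number the integer nearest to the total mass divided by $h$. Its steps are $h(w_1(a)+O(1/L))$.

*Cells.* Fix a large constant $C_1$. Leave a strip between two rows uncut if its lower side is shorter than $2C_1Lh$. Otherwise choose vertices dividing the lower side into parts of length between $C_1Lh/2$ and $3C_1Lh$. Join each dividing vertex $a$ to the vertex of the upper side nearest to the ray from $a$ in direction $-w_3(a)$.

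The horizontal extent of these cuts is $O(Lh)$, independently of $C_1$. For large $C_1$ they are therefore disjoint, the top triangle is uncut, and all sides of all cells have lengths of order $Lh$. Divide each cut equally, with steps $h(\pm w_3(a)+O(1/L))$.

*Filling a cell.* Freeze $g$ and $w$ at a point of the cell and scale by $1/h$. Up to $O(1/L)$, the steps on its successive sides are

$$(w_1,w_2,w_3),\qquad(w_1,-w_3,-w_1,w_3),\qquad\text{or}\qquad(w_1,w_2,-w_1,w_3).$$

The numbers $n_i$ of steps on the sides are of order $L$. Since the boundary closes, the corresponding relations

$$n_1=n_2=n_3,\qquad n_1=n_3,\ n_2=n_4,\qquad\text{or}\qquad n_2=n_4=n_1-n_3$$

hold up to $O(1)$. Increasing each $n_i$ by $O(1)$ gives integers $n_i'\ge n_i$ that satisfy them exactly. These are the side counts of a convex polygon in the lattice of $w$.

Near the middle of its $i$th side choose $n_i'-n_i$ lattice parallelograms of size $M\times M$ resting on that side. For large $L$ they can all be taken disjoint and inside the polygon. Replace them by the tiles of Theorem 3.3, for the appropriate shift of $\pm w$, with the deficient side on the boundary. The $i$th side now has exactly $n_i$ edges.

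Corresponding boundary steps of the polygon and the cell differ by $O(1/M+1/L)=O(\eta)$. Lemma 3.2 applies with a constant independent of $L$ and $M$, and carries the triangulation onto the cell with the prescribed boundary vertices. The triangulations of adjacent cells thus match.

All triangles are $O(\eta)$-admissible. Outside the tiles they are within $O(\eta)$ of $\pm w$, and the tiles occupy a fraction $O(M^2/L^2)$ of each cell. Starting with a smaller $\eta$ gives the assertion. ∎

We next transfer these properties to the surface.

**Lemma 4.2.** *Let $S\subset\Sigma$ be a compact surface with $C^1$ boundary, possibly empty, triangulated by finitely many $C^1$ embeddings of $\Delta$. Apply Theorem 4.1 on each face, with matching boundary vertices. Suppose that $g$ equals the induced metric up to a factor $1+O(\eta)$, and that the frames are equilateral of side $\ell$ outside a set of area $O(\eta)$. Then, for small $h$, the set $X$ of all image vertices satisfies*

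$$\max_{y\in S}\operatorname{dist}(y,X)\le(c+O(\eta))h,\quad \operatorname{unif}(X)\ge(1-O(\eta))h,\quad \#X=(1+O(\eta))\frac{2|S|}{\sqrt3\,\ell^2h^2}.\tag{4.1}$$

*Proof.* Distances within each small triangle agree up to $O(\eta h)$ with those in $h$ times an admissible triangle. Let $y=\sum\theta_iq_i$ be a convex combination of the vertices of an admissible triangle, and let $o$ be the center of an enclosing disc of radius $c$. Then

$$\sum\theta_i\|y-q_i\|^2\le\sum\theta_i\|o-q_i\|^2\le c^2 ,$$

which gives the first bound.

Adjacent vertices have distance at least $(1-O(\eta))h$. Nonadjacent vertices have disjoint open stars, and a path between them must leave one star and enter the other. By the bound on heights, its length is at least $(1.56-O(\eta))h$. On $S$, intrinsic and Euclidean distances agree up to a factor tending to $1$ at small scales. This gives the second bound.

Outside a set of area $O(\eta)$, the triangles have area $(1+O(\eta))\sqrt3\,\ell^2h^2/4$. The others have area of order $h^2$. By Euler's formula, $\#X$ is half the number of triangles, up to $O(1/h)$. ∎

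### 4.2. The algorithm.

The step $hw_1$ below is the step rule (5.3) of [7]. Theorem 4.1 supplies the global arrangement.

**Algorithm 4.3** (Parameter control for three objectives).

*Input:* A coverage error $\alpha$, a tolerance $\varepsilon\in(0,1/2]$, an accuracy $\eta$, and a coarse grid in $U$ covering a neighborhood of $A$.

*Step 1:* Solve $(\mathrm{SP}(a,r))$ on the coarse grid. Interpolate the gradients piecewise linearly to a field $\gamma$, and set $\|v\|_{g(a)}:=\|v+(\gamma(a)^\top v)r\|$ near $A$.

*Step 2:* Choose $\Delta\subset H$ containing $A$ in its interior. Extend $g$ continuously from a neighborhood of $A$ to a metric on $\Delta$ that is Euclidean near $\partial\Delta$.

*Step 3:* Set $w_1:=sv_1/\|v_1\|_g$. Let $w_2,w_3$ be its rotations by $120^\circ$ and $240^\circ$ with respect to $g$.

*Step 4:* Set $h:=(\lambda^*-\varepsilon/2)\alpha$. Divide the sides of $\Delta$ equally, with steps of length $(s+o(1))h$, and construct the triangulation of Theorem 4.1.

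*Step 5:* Solve $(\mathrm{SP}(a,r))$ at all vertices of triangles that meet $A$.

*Output:* The set $X$ of the points $p(a)$ found in Step 5.

**Theorem 4.4.** *Let Assumption 2 hold and let $\varepsilon\in(0,1/2]$. If $\eta$ is small enough and the coarse grid is fine enough, both independently of $\alpha$, then for all small $\alpha$ the output satisfies*

$$\operatorname{cov}(X)\le\alpha,\qquad\operatorname{unif}(X)\ge(\lambda^*-\varepsilon)\alpha,\qquad\#X\le(1+\varepsilon)N_0(\alpha).$$

*The number of scalar problems is $\#X$ plus the size of the coarse grid.*

*Proof.* Step 3 defines a frame field, because $g$ is Euclidean near $\partial\Delta$. Since $\nabla\tau$ is uniformly continuous near $A$, a fine grid makes $g$ agree there with the metric induced by $p$ up to a factor $1+O(\eta)$.

The distance estimates of Lemma 4.2 are local, so they apply near $A$. They give $\operatorname{cov}(X)\le(1-c\varepsilon/2+O(\eta))\alpha$ and $\operatorname{unif}(X)\ge(1-O(\eta))h$. Summing angles shows that $\#X$ is at most half the number of triangles within $O(h)$ of $A$. As $s^2=3c^2$, this gives

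$$\#X\le(1+O(\eta))(1-c\varepsilon/2)^{-2}N_0(\alpha).$$

Finally, $(1-c\varepsilon/2)^{-2}<1+\varepsilon$, so a small $\eta$ gives all three bounds. ∎

### 4.3. Surfaces with or without a rim.

Some points of Algorithm 4.3 may lie just outside $E$. This can be avoided when $E$ has a $C^1$ boundary, and the construction also works without a global parametrization.

**Theorem 4.5.** *Let $S\subset\Sigma$ be a compact surface with $C^1$ boundary, possibly empty, and let $\ell\in[1,s]$. For every $\eta>0$ and all small $h$ there is a set $X\subset S$ satisfying* (4.1).

*Proof.* We construct the data for Lemma 4.2 on each component of $S$.

First, there is a triangulation in which each interior vertex lies in five, six, or seven triangles and each boundary vertex in three. To obtain it, subdivide an icosahedron finely, remove well separated regular lattice hexagons, and attach a lattice cylinder to each hole. The corners of the holes get degree seven. Gluing free ends in pairs, or to themselves by a half turn, produces every compact connected surface.

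Give $S$ a compatible smooth structure and draw this triangulation with smooth edges. Approximate the induced metric within a factor $1+\eta$ by a smooth metric $g$ that is Euclidean in a disc or half-disc about each vertex. After an isotopy near the vertices, the edges leave each vertex straight and at equal angles. These angles are $2\pi/5$, $\pi/3$, or $2\pi/7$. Each face is a smooth disc with three convex corners. Parametrize it by a diffeomorphism from $\Delta$ that is affine near each corner and stretches the two sides there equally.

Next we prescribe the shape of the frame. Away from small neighborhoods of the vertices it is equilateral of side $\ell$. Very close to a vertex it is isosceles, with its apex corresponding to that corner of $\Delta$ and with the angle of that corner. Its legs have length $1$, $s$, or $\sigma$, respectively. These three shapes are admissible. Placed symmetrically, their edges deviate by at most $6^\circ$ from those of an equilateral triangle, so they are frames.

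As the distance from the vertex grows, move the shape linearly to the equilateral one of side $s$ and then scale it to side $\ell$. By Lemma 3.1 all intermediate shapes are frames. We use the same smooth dependence on the distance in all faces at a vertex, and neighborhoods of total area at most $\eta$.

The shape and the direction $v_1$ determine $w$. It is a frame field provided that, along the left and right sides of $\Delta$, the $g$-angle between $v_1$ and the side is the prescribed angle of the shape. This already holds near the corners. Elsewhere we arrange it by a change of parametrization. Near the left side use coordinates $xv_1+yv_3$, with $x=0$ on the side. The desired direction is $v_1+\xi(y)v_3$, where $\xi$ is smooth and vanishes near the corners. Precompose with

$$(x,y)\mapsto(x,\ y+\xi(y)\chi(x)),$$

where $\chi(0)=0$, $\chi'(0)=1$, the support of $\chi$ is small, and $|\xi'\chi|<1$. This diffeomorphism fixes the boundary and gives the desired direction. Treat the right side in the same way.

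Finally, subdivide each edge of the coarse triangulation into parts of equal mass $(1+o(1))h$, for arc length divided by the prescribed leg length. This subdivision is the same from both sides and meets the hypothesis of Theorem 4.1. Lemma 4.2 completes the proof. ∎

## 5. Optimality results.

Uniformity above $\lambda^*\alpha$ excludes points with seven neighbors. We show that without such points an economical family can exist only if $E$ is not curved. Assumption 1 holds throughout this section.

**Lemma 5.1.** *Fix a $C^1$ chart with image in the interior of $E$, its induced metric $g$, and a compact part of its domain. Let $\operatorname{cov}(X)\le\alpha$ and $\operatorname{unif}(X)\ge\lambda^*\alpha$. Join points of $X$ at distance less than $2.2\alpha$ by straight segments in the chart. For small $\alpha$ this gives a triangulation covering the compact part. Its triangles have sides at least $(1-o(1))\operatorname{unif}(X)$ and circumradius at most $(1+o(1))\alpha$, measured in $g$ frozen at any of their points.*

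*If $\operatorname{unif}(X)\ge\lambda\alpha$ for a fixed $\lambda>\lambda^*$, then for small $\alpha$ all angles exceed $2\pi/7$ and all degrees are five or six. These estimates are uniform in $X$.*

*Proof.* Freeze $g$ at a point and consider the points of $X$ within $20\alpha$ of it. Their distances in the chart and in $\mathbb R^3$ agree up to a factor $1+o(1)$. By the coverage bound, their planar Delaunay cells cover the concentric disc of radius $10\alpha$, and the cells meeting that disc have circumradius at most $(1+o(1))\alpha$. These cells are triangles, since four points on such a circle would contain a pair at distance at most $(\sqrt2+o(1))\alpha$.

By the sine rule, all angles are at least $2\pi/7-o(1)$. Adjacent vertices have distance at most $(2+o(1))\alpha$. Nonadjacent ones are at least two heights apart, that is, at least $((\lambda^*)^2-o(1))\alpha>2.4\alpha$. The Delaunay edges are thus exactly the joined pairs, and the local triangulations agree.

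For fixed $\lambda>\lambda^*$ the angles exceed $2\pi/7$, so they are less than $3\pi/7$. Only degrees five and six remain. ∎

**Lemma 5.2.** *In the setting of Lemma 5.1, let $B$ be a closed square in the chart. There is a disc in $B$, independent of $X$ and $\alpha$, with the following property for small $\alpha$. If all degrees in $B$ are five or six, then the disc contains at most six vertices of degree five.*

*Proof.* We grow triangulated discs $D_k$ around a vertex nearest to the center of $B$. To pass to the next disc, add all triangles meeting the current one and fill any holes. Then, as long as some boundary vertex lies in only one outside triangle, add that triangle. This last operation shortens the boundary. Let $D_1$ be obtained in this way from the single vertex.

Each $D_k$ is a closed topological disc. For a constant $C$, it lies between the concentric Euclidean discs of radii $k\alpha/C$ and $Ck\alpha$, as long as the latter is inside $B$.

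Let $n_k$ be the number of boundary edges of $D_k$ and $f_k$ the number of its vertices of degree five. For a boundary vertex $v$, let $t(v)\ge2$ count the outside triangles at $v$. Euler's formula gives

$$\sum_{v\in\partial D_k}(t(v)-3)=6-f_k .$$

Before the final shortening, each boundary edge of $D_{k+1}$ belongs to a triangle with exactly one vertex $v$ in $D_k$, and is opposite to $v$. There are at most $t(v)-2$ such triangles at $v$. Hence

$$n_{k+1}\le n_k+6-f_k,\qquad n_1\le6 .$$

If $f_j\ge7$, then $n_j\le6j$, and from then on $n_k$ decreases by at least one per step. The discs therefore cannot remain inside $B$ up to step $7j$. They do remain inside if $j\alpha$ is a sufficiently small constant. For such $j$ we have $f_j\le6$, and $D_j$ contains a disc of fixed radius. ∎

**Lemma 5.3.** *Let $\alpha_n\to0$, let $X_n$ satisfy the hypotheses of Lemma 5.1 with $\alpha=\alpha_n$, and suppose that all degrees in a square $B$ are five or six. Suppose also that all but $o(\alpha_n^{-2})$ triangles in $B$ are within $o(\alpha_n)$ of being equilateral, with a common side $\ell_n$. Then the image of $B$ contains a nonempty flat open set.*

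*Proof.* Choose seven disjoint closed discs in the disc of Lemma 5.2. Along a subsequence, one of them contains no vertex of degree five. Let $D$ be its interior.

Replace every triangle by an equilateral one of side $\ell_n$. The resulting metric on $D$ is locally Euclidean. As $D$ is simply connected, unfolding gives a piecewise affine, orientation-preserving local homeomorphism $\Phi_n:D\to\mathbb R^2$. The singular values of $D\Phi_n$ lie in a fixed interval $[1/C,C]$.

Let $\rho$ be the radius of $D$, and normalize $\Phi_n$ to vanish at its center. Lifting radii gives a $C$-Lipschitz inverse branch on the disc of radius $\rho/C$ about $0$. Thus the $\Phi_n$ are uniformly bi-Lipschitz on the concentric disc $D'\subset D$ of radius $\rho/C^2$. A subsequence converges uniformly on $D'$ to a bi-Lipschitz map $\Phi$, and the derivatives converge weak-$*$.

The matrices $F_n=D\Phi_n\,g^{-1/2}$ are bounded, and by hypothesis $\operatorname{dist}(F_n,SO(2))\to0$ in measure. Put $F=D\Phi\,g^{-1/2}$. Weak continuity of the Jacobian gives $\det F=1$ almost everywhere. Weak lower semicontinuity gives $|F|^2\le2$ almost everywhere, for the Frobenius norm. These two relations force $F\in SO(2)$.

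So $\Phi$ and its inverse have isometric derivatives almost everywhere. Since $g$ is continuous, neither map increases lengths. The image of $D'$ in $\Sigma$ is therefore flat. ∎

We can now prove the main result.

**Theorem 5.4.** *Let Assumption 1 hold.*

(a) *There is an economical family with $\operatorname{unif}(X_\alpha)\ge(\lambda^*-o(1))\alpha$. If $E$ is a compact surface with $C^1$ boundary, possibly empty, then one can take $X_\alpha\subset E$.*

(b) *If $E$ is curved, there is a $\kappa>0$ such that for every $\lambda>\lambda^*$ and all $\alpha\le\alpha_0(\lambda)$, every finite $X\subset\Sigma$ with $\operatorname{cov}(X)\le\alpha$ and $\operatorname{unif}(X)\ge\lambda\alpha$ satisfies*

$$\#X\ge(1+\kappa)N_0(\alpha).$$

*In particular, the largest value of $\limsup_{\alpha\to0}\operatorname{unif}(X_\alpha)/\alpha$ over economical families is exactly $2\sin(2\pi/7)$.*

(c) *If $\Sigma$ admits a $C^1$ local isometry into the plane, this largest value is $\sqrt3$.*

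*Proof.* (a) Choose a compact surface $S$ with $C^1$ boundary such that $E\subset S\subset\Sigma$ and $|S\setminus E|\le\eta$. Take $S=E$ when possible. Apply Theorem 4.5 with $\ell=s$ and $h=\alpha/(c+C\eta)$, for a large constant $C$. Then let $\eta$ tend to zero sufficiently slowly with $\alpha$.

(b) Choose a closed chart square $B$ inside the open set of Definition 2.2. Suppose no $\kappa$ exists. Then for each $n$ there are $\lambda_n>\lambda^*$ and arbitrarily small $\alpha_n$ admitting a set $X_n$ with

$$\operatorname{cov}(X_n)\le\alpha_n,\qquad \operatorname{unif}(X_n)\ge\lambda_n\alpha_n,\qquad \#X_n\le(1+1/n)N_0(\alpha_n).$$

Choose $\alpha_n\to0$ so small that, by Lemma 5.1, all degrees in $B$ are five or six.

Given $\eta>0$, cover all but area $\eta$ of $E$ by finitely many disjoint closed chart squares in its interior, one of which is $B$. For large $n$, triangles meeting different squares have no common vertex. By planarity, at most $2\#X_n$ triangles meet the squares.

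A triangle with circumradius at most $\alpha_n$ has area at most $T_n=3\sqrt3\,\alpha_n^2/4$. Equality holds only for the equilateral triangle of side $\sqrt3\,\alpha_n$. Since $2N_0(\alpha_n)T_n=|E|$, summation over the triangles meeting the squares gives

$$\sum\,(T_n-\text{area})\le2\,\#X_n\,T_n-(|E|-\eta)\le\eta+o(1).$$

Each term is at least $-o(\alpha_n^2)$, and $\eta$ is arbitrary. So the sum over the triangles meeting $B$ is $o(1)$. By compactness of the set of shapes, all but $o(\alpha_n^{-2})$ of them are within $o(\alpha_n)$ of the extremal triangle. Lemma 5.3 now contradicts the choice of $B$.

(c) Pull back a hexagonal lattice of side $\sqrt3\,\alpha$ and keep the points within $\alpha$ of $E$. This family is economical and has uniformity $(\sqrt3-o(1))\alpha$. No larger constant is possible by Lemma 5.1, because the shortest side of a triangle is at most $\sqrt3$ times its circumradius. ∎

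The constant $\kappa$ does not depend on $\lambda$. The asymptotic cardinality needed for uniformity $\lambda\alpha$ therefore jumps at $\lambda^*$ on every curved surface.

The same constant appears if one prescribes the uniformity and maximizes the cardinality.

**Theorem 5.5.** *Let $E\subset\Sigma$ be a curved compact surface with $C^1$ boundary, possibly empty. Let $X_n\subset E$ satisfy $\delta_n:=\operatorname{unif}(X_n)\to0$ and*

$$\#X_n\ge(1-o(1))\frac{2|E|}{\sqrt3\,\delta_n^2}.\tag{5.1}$$

*Then*

$$\liminf_{n\to\infty}\frac{\operatorname{cov}(X_n)}{\operatorname{unif}(X_n)}\ge\frac1{2\sin(2\pi/7)},$$

*and some sequence satisfying* (5.1) *attains this limit. The inequality holds in particular for best packings, that is, for $n$-point sets of maximal uniformity.*

*Proof.* Theorem 4.5 with $\ell=1$ and $\eta\to0$ gives sets satisfying (5.1) whose quotient is at most $c+o(1)$. They exist for all small $h$. Deleting surplus points therefore shows that best packings satisfy (5.1) too.

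Suppose that $\operatorname{cov}(X_n)\le\alpha_n:=\delta_n/\lambda$ along a subsequence, for some $\lambda>\lambda^*$. Use the squares from the proof of Theorem 5.4(b). By Lemma 5.1 the degrees are five or six and the triangles are acute. An acute triangle with sides at least $\delta_n$ has area at least $T_n'=\sqrt3\,\delta_n^2/4$, with equality only for the equilateral triangle of side $\delta_n$.

By separation, only $O(\eta+o(1))\delta_n^{-2}$ points lie outside the squares, and only $O(1/\delta_n)$ lie within $O(\delta_n)$ of their boundaries. Summing angles, at least $2\#X_n-O(\eta+o(1))\delta_n^{-2}$ triangles lie inside the squares. With (5.1), summation over these triangles gives

$$\sum\,(\text{area}-T_n')\le O(\eta)+o(1).$$

As before, the hypothesis of Lemma 5.3 follows, now with $\ell_n=\delta_n$. This is a contradiction. ∎

## 6. Test problems.

*Test problem 1: The ball.* Let $f$ be the identity on the unit ball, as in [7, Example 3.4], and let $\Sigma$ be the unit sphere. For $K=\mathbb R^3_+$ the efficient set is an octant, so $N_0(\alpha)=\pi/(3\sqrt3\,\alpha^2)$. By Theorem 5.4, the best asymptotic uniformity of an economical family in $\Sigma$ is $\lambda^*\alpha$. For the ice-cream cone the efficient set is a spherical cap. The same constant is then attained up to the rim, using efficient points only.

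*Test problem 2: A saddle.* Theorem 5.4 allows $\lambda^*$ to be exceeded at the price of more points. For some problems even this is impossible. Let $K=\mathbb R^3_+$, $\varepsilon>0$, and

$$f_i(x)=x_i^5+\varepsilon x_i\quad(i=1,2,3),\qquad \Omega=\{x\in[-1,1]^3\mid x_1+x_2+x_3=0\}.$$

If $f(x')\le f(x)$ for $x,x'\in\Omega$, then $x'\le x$ and hence $x'=x$. So the efficient set is $E=f(\Omega)$. It lies in the smooth surface $\Sigma$ obtained as the image of the whole plane $x_1+x_2+x_3=0$, and it contains all $y\in\Sigma$ with $\|y\|\le1$.

**Theorem 6.1.** *Fix a sufficiently small $\varepsilon>0$ in test problem 2. For every $\lambda>\lambda^*$ and all small $\alpha$, no finite set $X\subset\Sigma$ has $\operatorname{cov}(X)\le\alpha$ and $\operatorname{unif}(X)\ge\lambda\alpha$.*

*Proof.* Suppose that $X$ exists, and triangulate the part $\|y\|\le0.9$ by Lemma 5.1 in the chart $x$. Let $g'$ be the metric that makes each triangle equilateral of side $\sqrt3\,\alpha$.

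For an affine map from an equilateral triangle to one with angles $\theta_i$, the quotient $k\ge1$ of the singular values satisfies

$$k+1/k=\tfrac2{\sqrt3}\,(\cot\theta_1+\cot\theta_2+\cot\theta_3).$$

Under $\theta_i\ge2\pi/7$, convexity shows that the maximum occurs at $(2\pi/7,2\pi/7,3\pi/7)$. Hence $k\le\sqrt3\cot(2\pi/7)<1.39$. Together with the bounds on the sides, this shows that lengths in $g'$ and on $\Sigma$ agree within a factor $2$.

Let $d$ be the $g'$-distance from the origin. The curve $t\mapsto f(tx)$, $0\le t\le1$, is monotone in each coordinate, so its length is at most $\sqrt3\,\|f(x)\|$. Therefore $\|f\|/2\le d\le2\sqrt3\,\|f\|$.

All vertex angles of $g'$ are at most $2\pi$, and shortest paths do not pass through vertices with smaller angle. Unfolding along shortest paths shows that $\{d\le R\}$ has $g'$-area at most $\pi R^2$ for $R\le0.4$. Integration by parts gives

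$$\int_{\{R_1\le d\le R_2\}}d^{-2}\,dA_{g'}\le\pi+2\pi\log(R_2/R_1),\qquad R_2\le0.4.\tag{6.1}$$

We compare this with $f^0(x)=(x_1^5,x_2^5,x_3^5)$, which immerses the punctured plane as a cone. Its intersection with the unit sphere passes alternately through the six directions given by permutations of $(1,-1,0)$ and the six given by permutations of $\pm(32,-1,-1)$. Consecutive directions make the angle $\arccos(33/\sqrt{2052})>43^\circ$. The total angle of the cone is thus $\Theta>1.43\cdot2\pi$.

Consider the annulus $\rho\le\|f^0\|\le1/10$ and put $\Lambda=\log(1/(10\rho))$. For fixed $\rho$ and small $\varepsilon$, we have $\|f^0\|/3\le d\le4\|f^0\|$ there. For small $\alpha$, the quotient of singular values between $g'$ and the cone metric is moreover at most $1.4$.

Along each ray through the annulus, $\log d$ increases by at least $\Lambda-\log12$. We estimate the Dirichlet integral of $\log d$ in the cone metric from below by the Cauchy–Schwarz inequality on rays, and from above by (6.1). For $\Lambda>\log12$ this gives

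$$\Theta\,\frac{(\Lambda-\log12)^2}{\Lambda}\le1.4\,\big(\pi+2\pi(\Lambda+\log12)\big).$$

This is false for large $\Lambda$. Fixing first $\rho$ and then $\varepsilon$, both independently of $\lambda$, proves the theorem. ∎

## 7. Outlook.

The results are asymptotic. The tile in Theorem 3.3 has size exponential in $1/\eta$, and we make no claim about the performance of Algorithm 4.3 at practical mesh sizes. Smaller tiles, or a combination with methods such as [6, 15] for the coarse stage, would be of practical interest.

We have not determined the best constant for other norms, across kinks of the surface, or at corners of the rim when all points must be efficient. For four or more objectives, the flat case already contains the simultaneous packing and covering problem in dimension three or higher. The additional cost of curvature there remains open.
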